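\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Local stability and fast phase retrieval for wavelet transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two very different signals can have wavelet transforms with almost the same modulus, or scalogram. Mallat and Waldspurger conjectured that this only happens when the two transforms differ by a phase that varies slowly wherever they are not small. We prove the conjecture, with a H\"older rate, in its original setting: Cauchy wavelets with an arbitrary dilation factor.

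For continuous scales, we prove it far beyond the holomorphic case. It holds for a generic analytic wavelet. For Morlet wavelets, and for a dense family of analytic wavelets, it holds with the essentially optimal rate $\eps^{1-o(1)}$, in $L^2$-norms and uniformly over all signals.

For the last two families, we also give a reconstruction algorithm. On a sufficiently fine time-scale grid, it fits any data with an error proportional to the smallest possible one, up to a term that decays faster than any power of the grid step. Its complexity is linear up to logarithmic factors, and nothing is assumed about the signal or the noise.
\end{abstract}

\section{Introduction}

Many methods in audio processing act on the scalogram $|Wf|$ of a signal, and must afterwards turn the result $h$ back into a sound. Because of noise, or of the processing itself, $h$ is in general not a scalogram. Following Griffin and Lim \cite{GL}, one then looks for a signal $g$ such that $|Wg|$ is close to $h$. This raises two questions. Can such a $g$ be found efficiently? And how does it relate to the other signals that fit $h$?

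The second question has no naive answer, since phase retrieval is never uniformly stable in infinite dimension \cite{CCD,AG}. Mallat and Waldspurger \cite{MW} built unstable pairs by multiplying $Wf$ by a phase that varies slowly in time and scale, except where $Wf$ is small. They conjectured that there are no other instabilities. This is the \emph{local stability conjecture}. They justified it for Cauchy wavelets in regions where the transform is not too small, and Waldspurger \cite[Section VII-C]{W} gave numerical evidence for it with Morlet-type wavelets.

Later stability results mostly rely on holomorphy. For Cauchy wavelets and Gaussian windows, reconstruction is stable on suitable regions where the transform is large \cite{ADGY}. For Gaussian windows, and a few special other ones, stability is governed by a Cheeger or Poincar\'e constant \cite{GR,R}; see \cite{FG} for Cheeger bounds in reproducing kernel spaces. The estimates of \cite{ADGY,GR} measure the data in Sobolev norms. Estimates in $L^2$ have recently been obtained for Hermite windows at particular signals \cite{BDPRT}. Uniqueness has been studied for other wavelets as well \cite{ABW,F}, but we know of no description of their instabilities.

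Regarding the first question, iterative methods \cite{GL,W} and the integration of the phase gradient \cite{HKPA} are fast, but have no guarantee for noisy data. Convex relaxations \cite{WAM} are much more costly. Methods based on angular synchronization \cite{ABFM,IPSV,PMVI}, developed for other measurements, have error bounds that involve a spectral gap or the smallest entries of the signal. In the experiments of \cite{W}, the error on the modulus is proportional to the noise for favorable signals, and failures occur when the transform has many small values.

\medskip
In this article, we address both questions for all signals.
\begin{itemize}
\item We prove the conjecture for Cauchy wavelets and any dilation factor (Theorem \ref{thm:cauchy}).
\item For continuous scales, we prove it with every exponent smaller than $1$, for Morlet wavelets and for a dense family of analytic wavelets (Theorem \ref{thm:main}). It follows for generic wavelets (Corollary \ref{cor:generic}).
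\item For the wavelets of Theorem \ref{thm:main}, we show that a scalogram with relative noise $\eps$ can be inverted in nearly linear time, with an error $O(\eps^{1-\gamma})$ on the modulus, provided that it is oversampled by a factor $O(\eps^{-\gamma})$. Here $\gamma>0$ is arbitrary (Theorem \ref{thm:algo}).
\end{itemize}

\medskip
The main idea is to replace holomorphy by an algebraic property. Our transforms satisfy a differential equation, whose formal solutions turn out to be determined by their modulus. The Nullstellensatz converts this fact into a differential inequality with some uncontrolled exponent. Since phase retrieval is a homogeneous problem, this inequality improves to a Lipschitz estimate on boxes of size $\delta$. The constant is a fixed power of $1/\delta$, whereas the error made by localizing is smaller than any power of $\delta$.

\medskip
Section \ref{s:def} contains the definitions, and Section \ref{s:stab} the statements on stability. They are proved in Sections \ref{s:local} and \ref{s:cauchy}. Section \ref{s:algo} presents the algorithm and its analysis. Technical lemmas are proved in the appendices.

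\section{Definitions and assumptions\label{s:def}}

We set $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$ and $D=-i\partial_x$. A function is \emph{analytic} if $\hat f(\xi)=0$ for $\xi<0$. Given a wavelet $\psi$, we define $\hat\psi_s(\xi)=\hat\psi(s\xi)$ and
\[
Wf(x,s)=f\star\psi_s(x),\qquad x\in\R,\ s>0.
\]
On the time-scale half-plane, we use the norm and the gradient
\[
\|U\|^2=\iint|U(x,s)|^2\,\frac{dx\,ds}{s},\qquad \nabla=(s\partial_x,s\partial_s).
\]

We consider two families of wavelets, each with a space $\cH$ of signals. In both, $m>0$ is arbitrary.
\begin{itemize}
\item \emph{Laguerre wavelets}: $\hat\psi(\xi)=R(\xi)\,\xi^me^{-\xi}1_{\xi>0}$, where $R$ is a complex polynomial of any degree $d$, with
\begin{equation}\label{eq:R}
R(0)=1,\qquad \Re R'(0)\neq1.
\end{equation}
Here $\cH$ is the space of analytic signals in $L^2(\R)$. The case $R=1$ gives the \emph{Cauchy wavelets}.
\item \emph{Morlet wavelets}: $\hat\psi(\xi)=|\xi|^me^{2p\xi-p\xi^2}$, with $p>0$. Here $\cH=L^2(\R)$, and we set $R=1$, $d=0$. This is a multiple of the Gaussian $e^{-p(\xi-1)^2}$, made admissible by the factor $|\xi|^m$.
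\end{itemize}
By Plancherel's formula, $\|Wf\|^2=\langle\mathcal Cf,f\rangle$, where $\mathcal C$ multiplies $\hat f$ by $\int_0^\infty|\hat\psi(\pm t)|^2dt/t$ on $\pm\xi>0$. This operator is invertible on $\cH$.

A \emph{grid of step} $\delta$ is a set
\[
\Lambda=\{(\delta s_j(n+\alpha),s_j):\ j,n\in\Z\},\qquad s_j=e^{\delta(j+\beta)},
\]
with offsets $\alpha,\beta\in[0,1)$. For $\lambda=(x_\lambda,s_\lambda)\in\Lambda$, we set $\mu_\lambda=\delta^2s_\lambda$, and we define $\|u\|_\Lambda^2=\sum_\lambda\mu_\lambda|u_\lambda|^2$. The usual synthesis operator is
\[
\cS u=\sum_\lambda\mu_\lambda u_\lambda\,\mathcal C^{-1}\big(\overline{\psi_{s_\lambda}(x_\lambda-\cdot)}\big).
\]
The following standard fact is proved in Appendix \ref{app:approx}.

\begin{lem}\label{lem:frame}
For each integer $q\ge2$, there is $C$ such that, for all $\delta\le1$, $f\in\cH$ and $u$,
\[
\|Wf\|_\Lambda\le C\|f\|_2,\qquad\|\cS u\|_2\le C\|u\|_\Lambda,\qquad\|\cS Wf-f\|_2\le C\delta^q\|f\|_2.
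\]
\end{lem}

\section{Local stability of the inverse problem\label{s:stab}}

We begin with the setting of \cite{MW}, where only the scales $a^j$ are observed.

\begin{thm}\label{thm:cauchy}
Let $\psi$ be a Cauchy wavelet and $a>1$. Write $W_jf=f\star\psi_{a^j}$. There exist $C,\theta>0$ with the following property. If $f,g\in\cH$ have norm at most $1$ and
\[
\sum_{j\in\Z}\big\||W_jf|-|W_jg|\big\|_2^2\le\eps^2,\qquad 0<\eps\le1,
\]
then there are Lipschitz functions $\phi_j:\R\to\R$ such that
\[
\sum_{j\in\Z}\Big(\|W_jg-e^{i\phi_j}W_jf\|_2^2+\|a^j\phi_j'\,W_jf\|_2^2+\|(e^{i\phi_{j+1}}-e^{i\phi_j})W_jf\|_2^2\Big)\le C\eps^{\theta}.
\]
\end{thm}

The last two terms express that the phase varies slowly in time and in scale, except where the transform is small. Our main theorem concerns continuous scales.

\begin{thm}\label{thm:main}
Let $\psi$ be a Laguerre or Morlet wavelet, and $0<\gamma<1$. There exists $C$ with the following property. If $f,g\in\cH$ have norm at most $1$ and $\||Wf|-|Wg|\|\le\eps$, with $0<\eps\le1$, then there is a smooth function $\omega$ such that $|\omega|\le1$, $|\nabla\omega|\le C\eps^{-\gamma}$ and
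\begin{equation}\label{eq:main}
\|Wg-\omega\,Wf\|+\|Wf\,\nabla\omega\|\le C\eps^{1-\gamma}.
\end{equation}
\end{thm}

The function $\omega$ is a phase up to the same error, since $\|(1-|\omega|)Wf\|\le\eps+\|Wg-\omega Wf\|$. The example $f=(1-\eps)g$ shows that no exponent larger than $1$ is possible. Proposition \ref{prop:grid} gives a version for sampled scalograms.

Let us say that $\psi$ is \emph{locally stable} if, for each $\tau>0$, there is $\eps>0$ such that, for all $f,g$ of norm at most $1$ with $\||Wf|-|Wg|\|\le\eps$, some smooth $\omega$ with $|\omega|\le1$ makes the left side of \eqref{eq:main} at most $\tau$.

\begin{cor}\label{cor:generic}
In the Hilbert space of analytic wavelets, normed by $\|\psi\|_*^2=\int_0^\infty|\hat\psi|^2d\xi/\xi$, those that are locally stable on analytic signals contain a dense $G_\delta$ set.
\end{cor}
\begin{proof}
Laguerre functions are complete, and \eqref{eq:R} can be achieved by a small perturbation of $R$ and a normalization. So nonzero multiples $\psi^0$ of Laguerre wavelets are dense. By Baire's theorem, it suffices to show that, for fixed $\tau$, the property holds in a neighborhood of each $\psi^0$.

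Let $\|\psi-\psi^0\|_*\le\eps/3$. The two transforms then differ by at most $\eps/3$ in operator norm. If the scalograms of $f$ and $g$ are $\eps/3$-close for $\psi$, they are $\eps$-close for $\psi^0$. Theorem \ref{thm:main}, with $\gamma=1/2$, provides $\omega$. Replacing $\psi^0$ by $\psi$ changes the left side of \eqref{eq:main} by at most $\eps(1+\sup|\nabla\omega|)$. It thus remains $O(\eps^{1/2})$, which is less than $\tau$ for small $\eps$.
\end{proof}

We also obtain an analogue of the bound of \cite{GR}, without holomorphy and without derivatives of the data.

\begin{cor}\label{cor:poincare}
In Theorem \ref{thm:main}, assume that $\inf_{c\in\C}\|(\omega-c)Wf\|\le\kappa\|Wf\,\nabla\omega\|$ for all smooth bounded $\omega$. Then $\min_{|c|=1}\|g-cf\|_2\le C(1+\kappa)\eps^{1-\gamma}$.
\end{cor}
\begin{proof}
By \eqref{eq:main}, some $c\in\C$ satisfies $\|Wg-cWf\|\le C(1+\kappa)\eps^{1-\gamma}$. As $\big||c|-1\big|\,\|Wf\|\le\eps+\|Wg-cWf\|$, we can replace $c$ by a nearest number of modulus $1$.
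\end{proof}

\section{Reduction to a local problem\label{s:local}}

In this section and in Section \ref{s:algo}, we fix an integer $q\ge2$. The constants in $\lesssim$ and $\asymp$ depend only on $\psi$ and $q$, and $\delta$ is small in terms of $\psi$ and $q$. The important point is that the exponents $A_0$ and $A$ below \emph{do not depend on} $q$.

\subsection{Polynomial models}

Set $(p,b)=(0,-1)$ for Laguerre wavelets, and $b=2p$ for Morlet wavelets. Let $\Phi f$ be the transform obtained when $R$ is replaced by $1$. Then
\[
Wf=R(sD)\Phi f,\qquad \cD\,\Phi f=0,\qquad\text{where }\cD=s\partial_s-m-b\,sD+2p(sD)^2.
\]
If $\cD\Phi=0$, then $\cD(sD)^j\Phi=j(sD)^j\Phi$. Hence $\cT=\prod_{j=1}^d(1-\cD/j)$, an operator of order $d$, satisfies $\cT R(sD)\Phi=\Phi$. All these operators, and $\nabla$, commute with the affine maps $(x,s)\mapsto(x_0+s_0x,s_0s)$.

Let $K=2(q+d)$. A \emph{polynomial solution} is a function $s^m\exp(bsD-ps^2D^2)P$, where $P\in\C[x]$ has degree at most $K$. It is annihilated by $\cD$. We denote by $\cV$ the image of the polynomial solutions under $R(sD)$. This space has dimension $K+1$ and is invariant under affine maps. Its elements are products of $s^m$ with polynomials of degree at most $K$ in $(x,s)$.

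For $\lambda\in\Lambda$, we use the local coordinates
\[
X=\frac{x-x_\lambda}{\delta s_\lambda},\qquad Y=\frac{s-s_\lambda}{\delta s_\lambda},
\]
and the boxes $B_\lambda(\rho)=\{|X|,|Y|\le\rho\}$. With $\rho_0=2K+5$, we set
\[
Q_\lambda=B_\lambda(2),\qquad Q_\lambda^*=B_\lambda(3\rho_0),\qquad S_\lambda=\Lambda\cap B_\lambda(\rho_0),\qquad [U]_\lambda^2=\sum_{\nu\in S_\lambda}|U(\nu)|^2.
\]
If $Q_\nu$ meets $Q_\lambda$, then $\nu\in S_\lambda$. If $\nu\in S_\lambda$, then $S_\lambda\subset Q_\nu^*$. The boxes have bounded overlap, so $\sum_\lambda\mu_\lambda[u]_\lambda^2\lesssim\|u\|_\Lambda^2$.

In local coordinates, $S_\lambda$ has more than $2K$ rows of more than $2K$ points, and all spacings are in $[1/2,2]$. Let $U$ be the product of $s^m$ or $s^{2m}$ with a polynomial of degree at most $2K$. For fixed $\rho$ and $j$, Lagrange interpolation and the equivalence of norms in finite dimension give
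\begin{equation}\label{eq:norms}
[U]_\lambda\asymp\sup_{B_\lambda(\rho)}|U|\asymp\mu_\lambda^{-1/2}\|1_{B_\lambda(\rho)}U\|,\qquad\sup_{B_\lambda(\rho)}|\nabla^jU|\lesssim\delta^{-j}[U]_\lambda.
\end{equation}

The next lemma, proved in Appendix \ref{app:approx}, is a Taylor expansion adapted to $\cD$.

\begin{lem}\label{lem:taylor}
For $f\in\cH$, there are polynomial solutions $\Pi_\lambda f$ and numbers $M_\lambda(f)$ such that $\|M(f)\|_\Lambda\lesssim\|f\|_2$ and
\[
|\nabla^j(\Phi f-\Pi_\lambda f)|\lesssim\delta^qM_\lambda(f)\quad\text{on }Q_\lambda^*,\qquad 0\le j\le d.
\]
In particular, $T_\lambda f=R(sD)\Pi_\lambda f\in\cV$ satisfies $|Wf-T_\lambda f|\lesssim\delta^qM_\lambda(f)$ on $Q_\lambda^*$.
\end{lem}

\subsection{Uniqueness for formal solutions}

Let $\K$ be a commutative $\C$-algebra. A solution of $\cD\Phi=0$ in $\K[[x,s-1]]$ is determined by its initial value $\Phi(x,1)$, which is arbitrary. We call $R(sD)\Phi$ a \emph{formal transform}. \emph{Conjugate formal transforms} are defined in the same way, after conjugating the coefficients of both differential operators (so that $D$ becomes $-D$).

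\begin{lem}\label{lem:formal}
Let $\K$ be a field containing $\C$. Let $U,V$ be formal transforms and $U^*,V^*$ be any conjugate formal transforms. If $UU^*=VV^*$, and if this series has a nonzero constant term, then $V/U$ is constant.
\end{lem}
\begin{proof}
The four series are invertible. We divide each of them by $s^m$, and set $\Theta=V/U=U^*/V^*$.

\emph{Morlet wavelets.} The series $U,V$ solve $U_s=-ibU_x+2psU_{xx}$, and $U^*,V^*$ solve the same equation with $+ib$. Let $\beta=U_x/U$ and $\beta^*=V^*_x/V^*$. From $V=\Theta U$ and $U^*=\Theta V^*$, we get
\begin{align*}
\Theta_s&=-ib\Theta_x+2ps(\Theta_{xx}+2\beta\Theta_x),\\
\Theta_s&=+ib\Theta_x+2ps(\Theta_{xx}+2\beta^*\Theta_x).
\end{align*}
If $\Theta_x=0$, then $\Theta_s=0$ and we are done. Otherwise, subtraction gives $\beta-\beta^*=\kappa$, where $\kappa=ib/(2ps)$. In particular, $\beta_x=\beta_x^*$. But the logarithmic derivatives satisfy
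\begin{align*}
\beta_s&=-ib\beta_x+2ps(\beta_{xx}+2\beta\beta_x),\\
\beta^*_s&=+ib\beta^*_x+2ps(\beta^*_{xx}+2\beta^*\beta^*_x).
\end{align*}
Subtracting again, $\kappa_s=(4ps\kappa-2ib)\beta_x=0$. This is false, since $b\ne0$.

\emph{Laguerre wavelets.} We use the variables $z=x+is$ and $w=x-is$. If $R=\sum r_j\xi^j$, then
\[
U=\sum_{j=0}^dr_j\Big(\frac{w-z}2\Big)^jF^{(j)}(z),\qquad U^*=\sum_{j=0}^d\overline{r_j}\Big(\frac{z-w}2\Big)^j(F^*)^{(j)}(w),
\]
for some nonzero $F\in\K[[z-i]]$ and $F^*\in\K[[w+i]]$. The same holds for $V,V^*$, with series $G,G^*$.

We first show that $\Theta$ is a rational function, by the classical argument for separately rational functions (see \cite{Balk} for related facts on polyanalytic functions). Write $\Theta=\sum_n\theta_n(z)(w+i)^n$. Since $U^*,V^*$ are polynomials in $z$, each $\theta_n$ is in $\K(z)$. Since $U$ and $\Theta U$ are polynomials of degree at most $d$ in $w$, the linear system
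\[
\sum_{j=0}^du_j\theta_{n-j}=0\qquad(n>d)
\]
has a nonzero solution $(u_j)$ in the field $\K((z-i))$. Its coefficients belong to the subfield $\K(z)$, so it has a nonzero solution there. For this solution, $\Theta\sum_ju_j(w+i)^j\in\K(z)[w]$. Hence $\Theta\in\K(z,w)$.

This allows us to move to the boundary $s=0$, that is, to $w=z$. The identity $\Theta=V/U$ holds in $\K((z-i))(w)$, and $U$ equals $F\neq0$ at $w=z$. So $\vartheta(z)=\Theta(z,z)$ is a well-defined rational function, and a first-order expansion gives
\[
\vartheta=G/F,\qquad\partial_w\Theta(z,z)=\tfrac12r_1\vartheta'(z).
\]
In the same way, the identity $\Theta=U^*/V^*$ in $\K((w+i))(z)$ gives $\partial_z\Theta(w,w)=\frac12\overline{r_1}\vartheta'(w)$. By the chain rule, $\vartheta'=(\Re r_1)\vartheta'$. From \eqref{eq:R}, $\vartheta$ is constant. Thus $G=\vartheta F$ and $V=\vartheta U$.
\end{proof}

Condition \eqref{eq:R} cannot be removed from this lemma. If $\Re r_1=1$, the polynomials $P=x\pm i$ yield the transforms $s^m(x+s\Im r_1\pm i)$, which have the same modulus.

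\begin{lem}\label{lem:null}
There are integers $N,l$ and a constant $C$, depending only on $\psi$, such that all $U,V\in\cV$ satisfy, at every point,
\[
\big(|U|^2\,|U\nabla V-V\nabla U|\big)^N\le C\Big(1+\max_{j\le l}\big(|\nabla^jU|+|\nabla^jV|\big)\Big)^l\ \max_{j\le l}\big|\nabla^j(|U|^2-|V|^2)\big|.
\]
\end{lem}
\begin{proof}
Consider series $U,V,U^*,V^*$ as above, for which the coefficients of the four initial values are independent indeterminates. Let $\mathcal R$ be the polynomial ring over $\C$ in these indeterminates, and $I$ the ideal generated by the coefficients of $UU^*-VV^*$. Let $\Gamma\in\mathcal R$ be the constant term of $UU^*(U\partial V-V\partial U)$, where $\partial$ is $\partial_x$ or $\partial_s$.

If $\mathfrak p\supset I$ is a prime ideal, Lemma \ref{lem:formal}, applied in the fraction field of $\mathcal R/\mathfrak p$, shows that $\Gamma\in\mathfrak p$. The intersection of these ideals is the radical of $I$. So some power $\Gamma^N$ is a finite combination of coefficients of $UU^*-VV^*$, with multipliers in $\mathcal R$. This identity does not involve $K$.

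Given $U,V\in\cV$, we substitute for the indeterminates the Taylor coefficients of $\cT U(\cdot,1)$, $\cT V(\cdot,1)$ and of their conjugates. This proves the inequality at $(0,1)$. Affine invariance gives it everywhere.
\end{proof}

\subsection{Lipschitz stability on small boxes}

The exponent $N$ disappears when the problem is reduced to orthogonal pairs. This reduction is a known device in phase retrieval \cite{FOPT}.

\begin{prop}\label{prop:box}
There is an integer $A_0$, depending only on $\psi$, such that
\[
\min_{|c|=1}[V-cU]_\lambda\lesssim\delta^{-A_0}\big[|U|-|V|\big]_\lambda\qquad\text{for all }U,V\in\cV,\ \lambda\in\Lambda.
\]
\end{prop}
\begin{proof}
We equip $\cV$ with the Hermitian norm $[\cdot]=[\cdot]_\lambda$. The self-adjoint operator $H=U\otimes U-V\otimes V$ has at most one positive and one negative eigenvalue. So $H=U_1\otimes U_1-V_1\otimes V_1$, with $U_1,V_1\in\cV$ orthogonal, and $|U|^2-|V|^2=|U_1|^2-|V_1|^2$ everywhere. Set
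\[
t=[U_1]^2+[V_1]^2,\qquad\sigma=\sum_{S_\lambda}\big||U|^2-|V|^2\big|\le\big[|U|-|V|\big]\,([U]+[V]).
\]
We have
\[
t^2=2\tr H^2-(\tr H)^2=([U]^2+[V]^2)^2-4|\langle U,V\rangle|^2\ge([U]^2+[V]^2)\min_{|c|=1}[V-cU]^2.
\]
It is therefore enough to prove $t\lesssim\delta^{-A_0}\sigma$. By homogeneity and symmetry, we can assume $1=[U_1]\ge[V_1]$. If $[V_1]\le1/2$, then $\sigma\ge3/4$ and we are done.

Otherwise, write $U_1=(s/s_\lambda)^mP_1(X,Y)$ and $V_1=(s/s_\lambda)^mP_2(X,Y)$. By orthogonality and \eqref{eq:norms},
\[
\sup_{[-1,1]^2}|c_1P_1+c_2P_2|\asymp|c_1|+|c_2|\qquad(c_1,c_2\in\C).
\]
So $(P_1,P_2)$ belongs to a compact set of linearly independent pairs of polynomials, which does not depend on $\delta$ or $\lambda$. On this set, $\sup_{[-1,1]^2}|P_1|^2|P_1\,dP_2-P_2\,dP_1|$ is continuous and positive, hence bounded below. Consequently, for the pair $(U_1,V_1)$, the left side in Lemma \ref{lem:null} is $\gtrsim1$ at some point of $B_\lambda(1)$. By \eqref{eq:norms}, the right side is $\lesssim\delta^{-l^2-l}\sigma$. We can take $A_0=l^2+l$.
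\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\sum_n\chi(\cdot-n)=1$. The functions
\[
\chi_\lambda(x,s)=\chi\Big(\frac{x-x_\lambda}{\delta s_\lambda}\Big)\chi\Big(\frac{\log(s/s_\lambda)}\delta\Big)
\]
form a partition of unity. Each is supported in $Q_\lambda$, and $|\nabla^j\chi_\lambda|\lesssim\delta^{-j}$.

\begin{prop}\label{prop:grid}
For $f,g\in\cH$, there is a smooth $\omega$ with $|\omega|\le1$, $|\omega|=1$ on $\Lambda$, $|\nabla\omega|\lesssim\delta^{-1}$ and
\[
\|Wg-\omega Wf\|+\|Wf\,\nabla\omega\|\lesssim\delta^{-A_0-1}\Big(\big\||Wf|-|Wg|\big\|_\Lambda+\delta^q(\|f\|_2+\|g\|_2)\Big).
\]
\end{prop}
\begin{proof}
Let $e_\lambda=[|Wf|-|Wg|]_\lambda+\delta^q(M_\lambda(f)+M_\lambda(g))$. We apply Proposition \ref{prop:box} to $T_\lambda f$ and $T_\lambda g$. With Lemma \ref{lem:taylor}, it gives $c_\lambda$ of modulus $1$ such that $|Wg-c_\lambda Wf|\lesssim\delta^{-A_0}e_\lambda$ on $Q_\lambda$. Set $\omega=\sum c_\lambda\chi_\lambda$. Since $\sum\nabla\chi_\lambda=0$,
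\[
Wg-\omega Wf=\sum_\lambda\chi_\lambda(Wg-c_\lambda Wf),\qquad Wf\,\nabla\omega=-\sum_\lambda\nabla\chi_\lambda\,(Wg-c_\lambda Wf).
\]
By bounded overlap, both norms are $\lesssim\delta^{-A_0-1}\|e\|_\Lambda$, and Lemma \ref{lem:taylor} bounds $\|e\|_\Lambda$.
\end{proof}

The mean of $\|U\|_\Lambda^2$ over the two offsets of the grid is $\|U\|^2$. Under the hypotheses of Theorem \ref{thm:main}, there is thus, for each $\delta$, a grid with $\||Wf|-|Wg|\|_\Lambda\le\eps$. We choose $q\ge(A_0+1)/\gamma$ and $\delta=c\,\eps^{\gamma/(A_0+1)}$, where $c$ is a small constant. Proposition \ref{prop:grid} then gives the theorem.\qed

\section{Analysis for Cauchy wavelets\label{s:cauchy}}

We now prove Theorem \ref{thm:cauchy}. Small boxes no longer contain several scales. Instead, we connect consecutive scales through the holomorphic extension of $|W_jf|^2$, which is the reformulation used in \cite[Section IV]{W}.

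In this section, constants depend only on $a$ and $m$, and $s_j=a^j$. We have $Wf(x,s)=s^mF(x+is)$, where
\[
F(z)=\frac1{2\pi}\int_0^\infty\xi^m\hat f(\xi)e^{iz\xi}d\xi.
\]
We define $G$ likewise from $g$, and write $F_y=F(\cdot+iy)$. For fixed $c>0$ and $k\ge0$, Plancherel's formula gives
\begin{equation}\label{eq:planch}
\sum_js_j^{2m+2k}\big(\|F^{(k)}_{cs_j}\|_2^2+\|G^{(k)}_{cs_j}\|_2^2\big)\lesssim1.
\end{equation}

\subsection{The Wronskian is small}

Let $E(y,y')=F_y\overline{F_{y'}}-G_y\overline{G_{y'}}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:E0}
\sum_js_j^{2m}\|E(s_j,s_j)\|_1\lesssim\eps.
\end{equation}
The map $x+it\mapsto E(s+t,s-t)(x)$ is holomorphic for $|t|<s$. By the three lines theorem, its $L^1$-norm in $x$ is a log-convex function of $t$. We take $s=as_j$, and interpolate at $t=(a-1)s_j$ between $t=0$ and $t=(a-\frac12)s_j$. With $\tau_j=2(a-1)s_j$, H\"older's inequality, \eqref{eq:planch} and \eqref{eq:E0} give
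\[
\sum_js_j^{2m}\|E(s_j+\tau_j,s_j)\|_1\lesssim\eps^{1/(2a-1)}.
\]
Let $H_j(z)=F(z+i\tau_j)G(z)-G(z+i\tau_j)F(z)$. On the line $\Im z=s_j$, expanding both sides shows that
\[
|H_j|^2=|E(s_j+\tau_j,s_j)|^2-E(s_j,s_j)\,E(s_j+\tau_j,s_j+\tau_j).
\]
Hence, with $\theta_1=\min(1/2,1/(2a-1))$,
\begin{equation}\label{eq:H}
\sum_js_j^{2m}\|H_j(\cdot+is_j)\|_1\lesssim\eps^{\theta_1}.
\end{equation}

The function $H_j$ is a sum of products of functions in the Hardy space $H^2$ of $\{\Im z>s_j/2\}$. Its $L^1$-norm on horizontal lines therefore decreases with the height. Let $Z=F'G-G'F$, and let $J\ge0$ be an integer. By Taylor's formula,
\[
\tau_{j-J}\|Z_{s_j}\|_1\le\|H_{j-J}(\cdot+is_{j-J})\|_1+\tau_{j-J}^2\big(\|F''_{s_j}\|_2\|G_{s_j}\|_2+\|G''_{s_j}\|_2\|F_{s_j}\|_2\big).
\]
Summing with \eqref{eq:planch} and \eqref{eq:H}, and then optimizing over $J$, we obtain
\begin{equation}\label{eq:Z}
\sum_js_j^{2m+1}\|Z_{s_j}\|_1\lesssim\min_J\big(a^{(2m+1)J}\eps^{\theta_1}+a^{-J}\big)\lesssim\eps^{\theta_2},\qquad\theta_2=\frac{\theta_1}{2m+2}.
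\end{equation}

\subsection{Construction of the phases}

Fix concentric discs $\Omega'\Subset\Omega$, relatively compact in the upper half-plane, such that $\Omega'$ contains $[-1,1]+i[1/a,1]$. Let $I=[-1,1]+i$. The next lemma is proved in Appendix \ref{app:disc}.

\begin{lem}\label{lem:disc}
There is $\theta_3\in(0,1/2)$ such that all holomorphic $F,G$, bounded by $1$ on $\Omega$, satisfy
\[
\min_{|c|=1}\sup_{\Omega'}|G-cF|\lesssim\Big(\int_I|F'G-G'F|+\big||F|^2-|G|^2\big|\Big)^{\theta_3}.
\]
\end{lem}

For $j,n\in\Z$, set
\[
M_{j,n}=s_j^m\sup_{s_j(n+\Omega)}(|F|+|G|),\qquad\eta_{j,n}=s_j^{2m-1}\int_{s_j(n+I)}\Big(s_j|Z|+\big||F|^2-|G|^2\big|\Big).
\]
The mean value inequality and bounded overlap give $\sum s_jM_{j,n}^2\lesssim\|Wf\|^2+\|Wg\|^2\lesssim1$. By \eqref{eq:E0} and \eqref{eq:Z}, $\sum s_j\eta_{j,n}\lesssim\eps^{\theta_2}$. After rescaling, Lemma \ref{lem:disc} provides $c_{j,n}$ of modulus $1$ such that
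\[
e_{j,n}:=\sup_{x+is\in s_j(n+\Omega')}|Wg-c_{j,n}Wf|\lesssim M_{j,n}^{1-2\theta_3}\eta_{j,n}^{\theta_3}.
\]
By H\"older's inequality, $\sum s_je_{j,n}^2\lesssim\eps^{2\theta_2\theta_3}$.

On each interval $[ns_j,(n+1)s_j]$, we let $e^{i\phi_j}$ move from $c_{j,n}$ to $c_{j,n+1}$, at constant speed, along a shortest arc. At a point $x$, the values of $e^{i\phi_j}$ and $e^{i\phi_{j+1}}$ involve four constants, and $x+is_j$ belongs to the four corresponding discs. Let $e$ be the sum of the four errors. Any two of the constants satisfy $|c-c'|\,|W_jf(x)|\le e$. So the three functions in Theorem \ref{thm:cauchy} are $O(e)$ at $x$. Integrating and summing proves the theorem, with $\theta=2\theta_2\theta_3$.\qed

\section{Description of the algorithm\label{s:algo}}

We return to the conventions of Section \ref{s:local}. The input is a nonnegative array $h$ on $\Lambda$, with $n$ nonzero entries. The truncation of a scalogram to finitely many samples is thus counted as noise. We count exact arithmetic operations, comparisons, integer parts, elementary functions and Gaussian draws at unit cost.

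\begin{thm}\label{thm:algo}
Let $\psi$ be a Laguerre or Morlet wavelet. There is $A$, depending only on $\psi$, such that the following holds for every integer $k\ge1$, with some $C_k,\delta_k>0$. On any grid of step $\delta\le\delta_k$, and for any $h$, Algorithm \ref{alg} with $q=k+A$ returns, with probability at least $9/10$, a signal $g\in\cH$ such that
\begin{equation}\label{eq:algo}
\big\||Wg|-h\big\|_\Lambda\le C_k\,\delta^{-A}\inf_{f\in\cH}\big\||Wf|-h\big\|_\Lambda+C_k\,\delta^k\|h\|_\Lambda.
\end{equation}
The signal is given as a combination of at most $C_kn$ wavelets. The expected number of operations is at most $C_k\,n\log^{O(1)}(n/\delta)$.
\end{thm}

Suppose that the infimum is at most $\eps\|h\|_\Lambda$. With $k\ge A/\gamma$ and $\delta=\delta_k\eps^{\gamma/A}$, the relative error is $O(\eps^{1-\gamma})$, whatever the length of the signal. Small values of the transform are therefore no obstacle to fitting the modulus. Proposition \ref{prop:grid} describes how $g$ can differ from the original signal.

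\subsection{Organization of the algorithm}

We fit an element $P_\lambda\in\cV$ to the data near each grid point. We then choose phases $z_\lambda$ that make neighboring fits agree, in the sense that
\[
\cE(z)=\sum_\lambda\sum_{\nu\in S_\lambda}\mu_\lambda\,[z_\lambda P_\lambda-z_\nu P_\nu]_\lambda^2
\]
is small. These phases may be far from the true ones, which cannot be stably recovered. We show that any phases with a small $\cE(z)$ yield a good signal.

\begin{algorithm}
\caption{Reconstruction from a sampled scalogram\label{alg}}
\begin{algorithmic}[1]
\REQUIRE $h$
\STATE For each $\lambda$ such that $h\neq0$ on $S_\lambda$, compute a local fit $P_\lambda\in\cV$. Elsewhere, $P_\lambda=0$.
\STATE Compute $z_\lambda$ of modulus $1$ that approximately minimize $\cE(z)$.
\STATE Set $u_\lambda=z_\lambda P_\lambda(\lambda)$.
\ENSURE $g=\cS u$
\end{algorithmic}
\end{algorithm}

\subsection{Solution of the small problems}

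As in the error correction step of \cite{W}, the local problems are small enough to be solved globally. We require
\begin{equation}\label{eq:fit}
\big[|P_\lambda|-h\big]_\lambda\le\min_{P\in\cV}\big[|P|-h\big]_\lambda+\delta^q[h]_\lambda.
\end{equation}
Comparison with $P=0$ shows that $[P_\lambda]_\lambda\le3[h]_\lambda$.

In an orthonormal basis for $[\cdot]_\lambda$, the objective is a $1$-Lipschitz semialgebraic function of $2K+2$ real variables. Consider the assertion that a given box of coefficients contains a point where the objective is at most $t$. By the Tarski--Seidenberg theorem, it is equivalent to a fixed finite combination of polynomial inequalities in $t$, the corners of the box, and the values of $h$ and of the basis on $S_\lambda$. It can thus be tested in $O(1)$ operations. A bisection on $t$, followed by a bisection on the box, achieves \eqref{eq:fit} in $O(\log(1/\delta))$ operations.

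\subsection{Synchronization of the phases}

The second step is an angular synchronization problem \cite{Singer}. Its graph can have an arbitrarily small spectral gap, so we need a guarantee on the objective value. The following one is proved in Appendix \ref{app:sync}.

\begin{lem}\label{lem:sync}
Consider a multigraph without loops, with $n\ge2$ vertices and $O(n)$ edges. Let
\[
\cE_0(z)=\sum_{e=(i,j)}w_e|z_i-c_ez_j|^2,\qquad w_e\ge0,\quad|c_e|=1.
\]
For $0<\theta\le1/2$, a randomized algorithm with expected cost $O(n\log^{O(1)}(n/\theta))$ finds, with probability at least $9/10$, numbers $z_i$ of modulus $1$ such that
\[
\cE_0(z)\le C\log(1/\theta)\Big(\min_{|z'_i|=1}\cE_0(z')+\theta\sum_ew_e\Big).
\]
\end{lem}

For $e=(\lambda,\nu)$, with $\nu\in S_\lambda\setminus\{\lambda\}$, write $\mu_\lambda\sum_{S_\lambda}P_\nu\overline{P_\lambda}=w_ec_e$. When all $|z_\lambda|$ equal $1$, the difference $\cE-\cE_0$ is a constant, which is nonnegative by the Cauchy--Schwarz inequality. By \eqref{eq:norms}, $\sum w_e\lesssim\sum\mu_\lambda[P_\lambda]_\lambda^2\lesssim\|h\|_\Lambda^2$. With $\theta=\delta^{2q}$, the lemma thus gives
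\begin{equation}\label{eq:sync}
\cE(z)\lesssim\log(1/\delta)\Big(\min_{|z'_\lambda|=1}\cE(z')+\delta^{2q}\|h\|_\Lambda^2\Big).
\end{equation}

\subsection{From local models to a signal}

An approximate solution of $\cD\Phi=0$ is close to a true transform. This is the content of the next lemma, proved in Appendix \ref{app:range}.

\begin{lem}\label{lem:range}
For each smooth compactly supported function $\Upsilon$ on the half-plane, there is $g_0\in\cH$ such that $\|\Upsilon-\Phi g_0\|\lesssim\|\cD\Upsilon\|$ and $\|g_0\|_2\lesssim\|\Upsilon\|$.
\end{lem}

\begin{prop}\label{prop:glue}
For any $z_\lambda$ of modulus $1$, the array $u_\lambda=z_\lambda P_\lambda(\lambda)$ satisfies
\[
\|W\cS u-u\|_\Lambda\lesssim\delta^{-2d-2}\cE(z)^{1/2}+\delta^{q-2d}\|h\|_\Lambda.
\]
\end{prop}
\begin{proof}
The functions $\Phi_\lambda=z_\lambda\cT P_\lambda$ are polynomial solutions. Let $\Upsilon=\sum\chi_\lambda\Phi_\lambda$. On $Q_\lambda$, we have
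\[
\Upsilon-\Phi_\lambda=\sum_{\nu\in S_\lambda}\chi_\nu(\Phi_\nu-\Phi_\lambda),\qquad\cD\Upsilon=\cD(\Upsilon-\Phi_\lambda).
\]
As $\cT$ has order $d$ and $\cD$ has order at most $2$, \eqref{eq:norms} gives
\[
\|\Upsilon\|\lesssim\delta^{-d}\|h\|_\Lambda,\qquad\|\cD\Upsilon\|^2+\sum_\lambda\|1_{Q_\lambda}(\Upsilon-\Phi_\lambda)\|^2\lesssim\delta^{-2d-4}\cE(z).
\]
Lemma \ref{lem:range} then provides $g_0$ such that
\[
\|g_0\|_2\lesssim\delta^{-d}\|h\|_\Lambda,\qquad\sum_\lambda\|1_{Q_\lambda}(\Phi_\lambda-\Phi g_0)\|^2\lesssim\delta^{-2d-4}\cE(z).
\]
Now $u_\lambda=R(sD)\Phi_\lambda(\lambda)$. Applying \eqref{eq:norms} to $\Phi_\lambda-\Pi_\lambda g_0$, and using Lemma \ref{lem:taylor},
\[
|u_\lambda-Wg_0(\lambda)|\lesssim\delta^{-d}\Big(\mu_\lambda^{-1/2}\|1_{Q_\lambda}(\Phi_\lambda-\Phi g_0)\|+\delta^qM_\lambda(g_0)\Big).
\]
So $\|u-Wg_0\|_\Lambda$ satisfies the announced bound. We conclude with Lemma \ref{lem:frame} and the identity
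\[
W\cS u-u=(W\cS-\mathrm{Id})(u-Wg_0)+W(\cS Wg_0-g_0).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:algo}}

Let $A=A_0+2d+3$. Fix $f\in\cH$ and set $\eta=\||Wf|-h\|_\Lambda$. Since $f=0$ is a competitor, we can assume $\eta\le\|h\|_\Lambda$. Then $\|f\|_2\lesssim\|h\|_\Lambda$, by Lemma \ref{lem:frame}. Define
\[
e_\lambda=\big[|Wf|-h\big]_\lambda+\delta^q\big(M_\lambda(f)+[h]_\lambda\big),\qquad\text{so that}\quad\|e\|_\Lambda\lesssim\eta+\delta^q\|h\|_\Lambda.
\]
Testing \eqref{eq:fit} with $P=T_\lambda f$ gives $[|P_\lambda|-h]_\lambda\lesssim e_\lambda$. This has two consequences. First, $\||u|-h\|_\Lambda\lesssim\|e\|_\Lambda$. Second, $[|P_\lambda|-|T_\lambda f|]_\lambda\lesssim e_\lambda$. By Proposition \ref{prop:box}, \eqref{eq:norms} and Lemma \ref{lem:taylor}, there are then $c_\lambda$ of modulus $1$ such that
\[
|c_\lambda P_\lambda-Wf|\lesssim\delta^{-A_0}e_\lambda\quad\text{on }Q_\lambda^*.
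\]
It follows that $\cE(c)^{1/2}\lesssim\delta^{-A_0}\|e\|_\Lambda$. By \eqref{eq:sync}, $\cE(z)^{1/2}\lesssim\delta^{-A_0-1}(\eta+\delta^q\|h\|_\Lambda)$. Proposition \ref{prop:glue} now yields
\[
\big\||Wg|-h\big\|_\Lambda\le\|W\cS u-u\|_\Lambda+\big\||u|-h\big\|_\Lambda\lesssim\delta^{-A}\big(\eta+\delta^q\|h\|_\Lambda\big).
\]
This is \eqref{eq:algo}. There are $O(n)$ nonzero local problems, whose neighbors are found by sorting. The complexity is therefore as announced.\qed

\section{Conclusion}

We have shown that slowly varying phases account for all the instabilities of wavelet phase retrieval. This holds for Cauchy wavelets with any dilation factor, and for Morlet, Laguerre and generic wavelets with continuous scales. On fine grids, these instabilities do not prevent Morlet and Laguerre scalograms from being fitted in nearly linear time.

Several questions remain open. The algorithm needs a grid that is refined with the desired accuracy, and we have no analogue for dyadic scales. Its constants may be large, and it has not been tested numerically. For Morlet wavelets, its output is a complex signal that need not be analytic. Finally, the variant of the Morlet wavelet used in the experiments of \cite{W}, where a second Gaussian is subtracted, is not covered by Lemma \ref{lem:formal}.

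\appendices

\section{Proofs of Lemmas \ref{lem:frame} and \ref{lem:taylor}\label{app:approx}}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
By Poisson's formula, a Riemann sum of step $t$ for a function $v$ with $q$ integrable derivatives differs from $\int v$ by at most $Ct^q\|v^{(q)}\|_1$. We apply this to $|Wf(\cdot,s_j)|^2$, with $t=\delta s_j$:
\[
\Big|\|Wf\|_\Lambda^2-\delta\sum_j\|Wf(\cdot,s_j)\|_2^2\Big|\le C\delta^q\sum_{l\le q}\delta\sum_j\|(s_jD)^lWf(\cdot,s_j)\|_2^2.
\]
By Plancherel's formula, the sums over $j$ are integrals of $|\hat f|^2$ against Riemann sums of step $\delta$ for the Schwartz functions $y\mapsto e^{2ly}|\hat\psi(\pm e^y)|^2$. A second application of the same estimate gives
\[
\big|\|Wf\|_\Lambda^2-\langle\mathcal Cf,f\rangle\big|\le C\delta^q\|f\|_2^2.
\]
So the sampled transform $W_\Lambda$ is bounded, and $\|W_\Lambda^*W_\Lambda-\mathcal C\|\le C\delta^q$. The lemma follows, since $\cS=\mathcal C^{-1}W_\Lambda^*$.
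\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
Let $M_\lambda(f)$ be the maximum of $|\nabla^j\Phi f|$, for $j\le K$, on the box $|x-x_\lambda|,|s-s_\lambda|\le s_\lambda/4$. Let $O_\lambda$ be the box twice as large. By Sobolev's inequality,
\[
s_\lambda M_\lambda(f)^2\lesssim\sum_{j\le K+2}\|1_{O_\lambda}\nabla^j\Phi f\|^2.
\]
Each point belongs to $O(\delta^{-2})$ boxes $O_\lambda$, and $\|\nabla^j\Phi f\|\lesssim\|f\|_2$ by Plancherel's formula. Hence $\|M(f)\|_\Lambda\lesssim\|f\|_2$.

By affine invariance, we can assume $\lambda=(0,1)$. The operator $\exp(bD-pD^2)$ is invertible on polynomials of degree at most $K$. So there is a polynomial solution $\Pi_\lambda f$ whose value at $s=1$ is the Taylor polynomial of degree $K$ of $\Phi f(\cdot,1)$. Its coefficients are $O(M_\lambda(f))$. The difference $\Phi f-\Pi_\lambda f$ is annihilated by $\cD$. By induction on $j$, its derivatives $\partial_x^l\partial_s^j$ vanish at $(0,1)$ when $l+2j\le K$. This includes all derivatives of order at most $q+d$, and Taylor's formula concludes.
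\end{proof}

\section{Proof of Lemma \ref{lem:disc}\label{app:disc}}

\begin{proof}
We identify $\Omega$ with the unit disc and $\Omega'$ with $\{|z|<\rho_1\}$, and fix $\rho_1<\rho_2<\rho_3<1$. Let $\eta$ be the integral in the statement; it is $O(1)$. By symmetry, we can assume that $r=\sup_{\Omega'}|F|$ is positive and at least $\sup_{\Omega'}|G|$.

If $H$ is holomorphic and $O(1)$ on $\{|z|<\rho_3\}$, Cauchy's estimate gives $\sup_I|H|\lesssim(\int_I|H|)^{1/2}$. By the two-constants theorem, there is $\alpha\in(0,1/2)$ such that
\begin{equation}\label{eq:two}
\sup_{|z|\le\rho_2}|H|\lesssim\Big(\int_I|H|\Big)^\alpha.
\end{equation}

We next recall the classical minimum modulus argument. Write $F=BF_0$, where $B$ is the Blaschke product of the zeros $z_1,\dots,z_N$ of $F$ in $\{|z|\le\rho_3\}$, and $|F_0|\le1$. Each factor of $B$ is bounded on $\Omega'$ by a constant less than $1$, so $N\le C\log(1/r)$. Harnack's inequality for $-\log|F_0|$ gives $|F_0|\ge r^C$ on $\{|z|\le\rho_2\}$. Moreover,
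\[
\log|B(z)|\ge\sum_j\log\big(\tfrac12\big||z|-|z_j|\big|\big),
\]
and the mean of the right side over $|z|\in[\rho_1,\rho_2]$ is at least $-CN$. So $|F|\ge r^{C_1}$ on some circle with radius in $[\rho_1,\rho_2]$.

On this circle, \eqref{eq:two} gives $|(G/F)'|\lesssim\eta^\alpha r^{-2C_1}$. Hence some $c_0\in\C$ satisfies $|G-c_0F|\lesssim\eta^\alpha r^{-2C_1}$ on the circle, and also on $\Omega'$ by the maximum principle. Since $\int_I\big||F|-|G|\big|\lesssim\eta^{1/2}$,
\[
\big||c_0|-1\big|\int_I|F|\lesssim\eta^\alpha r^{-2C_1}.
\]
By \eqref{eq:two}, $\int_I|F|\gtrsim r^{1/\alpha}$. Let $c$ be a number of modulus $1$ nearest to $c_0$, and $C_2=2C_1+1/\alpha$. Then
\[
\sup_{\Omega'}|G-cF|\lesssim\min(r,\eta^\alpha r^{-C_2})\le\eta^{\alpha/(C_2+1)}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:sync}\label{app:sync}}

The proof combines known ideas: multiplicative updates for positive semidefinite programs \cite{PTZ,JLT}, and Gaussian rounding in the manner of \cite{GW}. We use one external result \cite[Theorem 1.2]{KLPSS}: if $L$ is Hermitian, positive definite and diagonally dominant, of size $n$ and with $O(n)$ nonzero entries, then $L^{-1}v$ can be computed with relative error $\tau$, in the norm defined by $L$, in $O(n\log^{O(1)}n\,\log(1/\tau))$ operations. This solver is randomized; its output can be checked on the residual, and the computation restarted if necessary. We first assume exact solves.

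\begin{proof}
We normalize $\sum w_e=1$ and define $L$ by $z^*Lz=\cE_0(z)+\frac\theta n\|z\|^2$. It is diagonally dominant, with spectrum in $[\theta/n,3]$. The minimum $\beta_0$ of $z^*Lz$ under the constraints $|z_i|=1$ belongs to $[\theta,5]$. We run the procedure below for all $\beta=2^j\theta\in[\theta,10]$ and keep the best result. We can thus assume $\beta_0\le\beta\le2\beta_0$.

\emph{Step 1: a potential.} Let $r$ be the smallest even integer such that $r\ge\log_2n$. For $y\in(0,\infty)^n$, set $Y=\operatorname{diag}(y)$ and
\[
\Psi=L^{-1/2}YL^{-1/2},\qquad N(y)=(\tr\Psi^r)^{1/r},\qquad X(y)=\frac{L^{-1/2}\Psi^{r-1}L^{-1/2}}{\tr\Psi^{r-1}}.
\]
Then $\tr(LX)=1$. Testing with a minimizer $z$ gives $N(y)\ge z^*Yz/z^*Lz\ge\sum y_i/\beta$. We claim that, if $y\le y'\le(1+1/r)y$,
\begin{equation}\label{eq:pot}
N(y')-N(y)\le6\sum_i(y_i'-y_i)X_{ii}(y).
\end{equation}
Let $\Psi_t=\Psi+t\Delta$, $0\le t\le1$, join the two matrices, and let $v(t)=\tr(\Psi_t^{r-1}\Delta)$. From $0\preceq\Delta\preceq\Psi_t/r$, we get $\Delta\Psi_t^{-1}\Delta\preceq\Delta/r$. In an eigenbasis of $\Psi_t$, with eigenvalues $\sigma_i$,
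\[
v'=\sum_{i,l}|\Delta_{il}|^2\sum_{j=0}^{r-2}\sigma_i^j\sigma_l^{r-2-j}\le(r-1)\sum_{i,l}|\Delta_{il}|^2\frac{\sigma_i^{r-1}}{\sigma_l}=(r-1)\tr(\Psi_t^{r-1}\Delta\Psi_t^{-1}\Delta)\le v.
\]
The first inequality follows by symmetrizing in $(i,l)$ and using convexity in $j\in[-1,r-1]$. The derivative of $(\tr\Psi_t^r)^{1/r}$ is therefore at most $e\,v(0)/N(y)^{r-1}$. By H\"older's inequality, $\tr\Psi^{r-1}\le n^{1/r}N(y)^{r-1}\le2N(y)^{r-1}$. This proves \eqref{eq:pot}.

\emph{Step 2: the iteration.} The numerator of $X(y)$ equals $BB^*$, where $B=(L^{-1}Y)^{r/2-1}L^{-1}Y^{1/2}$. If $\xi$ is a standard complex Gaussian vector,
\[
X_{ii}=\frac{\mathbb E|(B\xi)_i|^2}{\mathbb E\,(B\xi)^*L(B\xi)}.
\]
Nonnegative quadratic forms in $\xi$ are subexponential relative to their means. By Bernstein's inequality, $O(\log(n/\theta))$ samples estimate all these expectations within a factor $1.1$, except with probability $(\theta/n)^C$, for any fixed $C$. We only need the resulting estimates of $X_{ii}$ and $\tr\Psi^{r-1}$ to be correct within a factor $2$.

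We start from $y=(1,\dots,1)$, for which $N(y)\le2n/\theta$, and perform $T=\lceil4r\log(40n/\theta)\rceil$ rounds. In each round, we multiply $y_i$ by $1+1/r$ for all $i$ such that the estimate of $X_{ii}$ is at most $1/(24\beta)$. With probability at least $19/20$, all estimates are correct. In that case, \eqref{eq:pot} gives, at all times,
\[
\frac1\beta\sum y_i\le N(y)\le\frac{2n}\theta+\frac1{2\beta}\sum y_i,\qquad\text{hence}\quad\sum y_i\le\frac{40n}\theta.
\]
So each $y_i$ is increased in at most half of the rounds. In the other ones, $X_{ii}\ge1/(48\beta)$. The average $\bar X$ over all rounds thus satisfies $\bar X_{ii}\ge1/(96\beta)$ and $\tr(L\bar X)=1$.

We draw one new sample $B\xi$ for each round, divide it by the square root of the estimated trace, sum over the rounds, and multiply by $(192\beta/T)^{1/2}$. We obtain a circular Gaussian vector $\zeta$ such that
\[
\mathbb E|\zeta_i|^2\ge1\quad\text{for all }i,\qquad\mathbb E\,\zeta^*L\zeta\le384\beta.
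\]

\emph{Step 3: rounding.} Set $z_i=\zeta_i/|\zeta_i|$. For an edge $e=(i,j)$, let $t_e=\mathbb E|\zeta_i-c_e\zeta_j|^2$. We can write $\zeta_i-c_e\zeta_j=\alpha\zeta_i+\zeta'$, where $\zeta'$ is centered and independent of $\zeta_i$, $|\alpha|^2\le t_e$ and $\mathbb E|\zeta'|^2\le t_e$. We also have
\[
|z_i-c_ez_j|\le2\min\big(1,|\zeta_i-c_e\zeta_j|/|\zeta_i|\big).
\]
The density of $|\zeta_i|^2$ is at most $1$. Separating the event $|\zeta_i|^2<\theta$, we find
\[
\mathbb E|z_i-c_ez_j|^2\le4\theta+4t_e\big(2+\log(1/\theta)\big).
\]
Hence $\mathbb E\,\cE_0(z)\le C\beta\log(1/\theta)$. Since $\beta\le2(\min\cE_0+\theta)$, Markov's inequality gives the result.

\emph{Step 4: inexact solves.} As $1\le y_i\le40n/\theta$, the singular values of $B$ and of its partial products are between $(n/\theta)^{-O(r)}$ and $(n/\theta)^{O(r)}$. For any fixed $C$, a precision $\log(1/\tau)=O(r\log(n/\theta))$ thus makes the error on $B\xi$ at most $(\theta/n)^C\sigma_{\min}(B)\|\xi\|$. For large $C$, the estimates of Step 2 stay within a factor $2$, and the mean square error on $\zeta$ is at most $\theta^2$. Separating again the event $|\zeta_i|^2<\theta$, the mean square error on each $z_i$ is $O(\theta)$, which does not affect the bound. The total number of solves is $\log^{O(1)}(n/\theta)$.
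\end{proof}

\section{Proof of Lemma \ref{lem:range}\label{app:range}}

\begin{proof}
We take the Fourier transform in $x$. For $\xi\ne0$ with sign $\sigma$, set $u(y)=\hat\Upsilon(\xi,e^y/|\xi|)$. The measure $ds/s$ becomes $dy$, and $\cD\Upsilon$ becomes
\[
v=u'+Vu,\qquad V(y)=-m-b\sigma e^y+2pe^{2y}.
\]

For a Laguerre wavelet and $\xi<0$, we have $V\le-m$. The formula $u(y)=-\int_y^\infty e^{\int_y^tV}v(t)\,dt$ and Young's inequality give $\|u\|_2\le\|v\|_2/m$. We set $\hat g_0(\xi)=0$.

In all other cases, $V$ tends to $-m$ at $-\infty$ and to $+\infty$ at $+\infty$. In the formula
\[
u(y)-u(0)e^{-\int_0^yV}=\int_0^ye^{-\int_t^yV}v(t)\,dt,
\]
the kernel is then at most $Ce^{-c|y-t|}$, for some $c>0$. So the $L^2$-norm of the left side is $\lesssim\|v\|_2$. We set $\hat g_0(\xi)=e^{p-b\sigma}u(0)$, so that $u(0)e^{-\int_0^yV}$ is the Fourier transform of $\Phi g_0$ at scale $e^y/|\xi|$.

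Integration in $\xi$ gives $\|\Upsilon-\Phi g_0\|\lesssim\|\cD\Upsilon\|$. Since $\|\Phi g_0\|\asymp\|g_0\|_2$, we have $g_0\in\cH$, and $\Phi\cH$ is closed. Replacing $\Phi g_0$ by the orthogonal projection of $\Upsilon$ onto $\Phi\cH$ preserves the estimate and ensures $\|g_0\|_2\lesssim\|\Upsilon\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABW} R. Alaifari, F. Bartolucci and M. Wellershoff, Phase retrieval of bandlimited functions for the wavelet transform, arXiv:2009.05029.

\bibitem{ADGY} R. Alaifari, I. Daubechies, P. Grohs and R. Yin, Stable phase retrieval in infinite dimensions, \emph{Found. Comput. Math.}, 2019.

\bibitem{AG} R. Alaifari and P. Grohs, Phase retrieval in the general setting of continuous frames for Banach spaces, \emph{SIAM J. Math. Anal.}, 2017.

\bibitem{ABFM} B. Alexeev, A. S. Bandeira, M. Fickus and D. G. Mixon, Phase retrieval with polarization, \emph{SIAM J. Imaging Sci.}, 2014.

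\bibitem{Balk} M. B. Balk, \emph{Polyanalytic Functions}, Akademie Verlag, 1991.

\bibitem{BDPRT} S. Bertolini, J. de Dios Pont, B. Pineau, J. P. G. Ramos and M. A. Taylor, $L^2$-stability for STFT phase retrieval, arXiv:2605.20527.

\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies, Phase retrieval in infinite-dimensional Hilbert spaces, \emph{Trans. Amer. Math. Soc. Ser. B}, 2016.

\bibitem{FOPT} D. Freeman, T. Oikhberg, B. Pineau and M. A. Taylor, Stable phase retrieval in function spaces, \emph{Math. Ann.}, 2024.

\bibitem{F} H. F\"uhr, Phase retrieval for wavelet transforms in arbitrary dimensions, arXiv:2612.03844.

\bibitem{FG} H. F\"uhr and M. Getter, Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces, arXiv:2512.24169.

\bibitem{GW} M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, \emph{J. ACM}, 1995.

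\bibitem{GL} D. Griffin and J. Lim, Signal estimation from modified short-time Fourier transform, \emph{IEEE Trans. Acoust. Speech Signal Process.}, 1984.

\bibitem{GR} P. Grohs and M. Rathmair, Stable Gabor phase retrieval and spectral clustering, \emph{Comm. Pure Appl. Math.}, 2019.

\bibitem{HKPA} N. Holighaus, G. Koliander, Z. Pr\r{u}\v{s}a and L. D. Abreu, Characterization of analytic wavelet transforms and a new phaseless reconstruction algorithm, arXiv:1906.00738.

\bibitem{IPSV} M. Iwen, B. Preskitt, R. Saab and A. Viswanathan, Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization, arXiv:1612.01182.

\bibitem{JLT} A. Jambulapati, J. Li and K. Tian, Robust sub-Gaussian principal component analysis and width-independent Schatten packing, \emph{NeurIPS}, 2020.

\bibitem{KLPSS} R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, \emph{STOC}, 2016; arXiv:1512.01892.

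\bibitem{MW} S. Mallat and I. Waldspurger, Phase retrieval for the Cauchy wavelet transform, \emph{J. Fourier Anal. Appl.}, 2015; arXiv:1404.1183.

\bibitem{PTZ} R. Peng, K. Tangwongsan and P. Zhang, Faster and simpler width-independent parallel algorithms for positive semidefinite programming, arXiv:1201.5135.

\bibitem{PMVI} M. Perlmutter, S. Merhi, A. Viswanathan and M. Iwen, Inverting spectrogram measurements via aliased Wigner distribution deconvolution and angular synchronization, arXiv:1907.10773.

\bibitem{R} M. Rathmair, Stable STFT phase retrieval and Poincar\'e inequalities, arXiv:2407.00398.

\bibitem{Singer} A. Singer, Angular synchronization by eigenvectors and semidefinite programming, \emph{Appl. Comput. Harmon. Anal.}, 2011.

\bibitem{W} I. Waldspurger, Phase retrieval for wavelet transforms, \emph{IEEE Trans. Inform. Theory}, 2017; arXiv:1512.07024.

\bibitem{WAM} I. Waldspurger, A. d'Aspremont and S. Mallat, Phase recovery, MaxCut and complex semidefinite programming, \emph{Math. Program.}, 2015.

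\end{thebibliography}

\end{document}
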